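\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\title{\textbf{A Note on the Distance to Sums of Periodic Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Lu's lower bound for generalized hinging hyperplanes (GHH) rests on the fact that a nonzero integrable function is never a finite sum of periodic functions. We ask how close such a sum can come. For every continuous $f$ on $\R^n$ vanishing at infinity, the uniform distance from $f$ to the sums of $m$ periodic functions is $(1+O(1/m))\|f\|_\infty/\kappa$, where $\kappa$ is the number of regions cut out by $m$ generic hyperplanes through the origin. In the plane the distance is exactly $\|f\|_\infty/(2m)$. If each summand must be constant along a direction, the distance has order $m^{-n/2}$ for every nonzero compactly supported continuous piecewise linear function. In $\R^3$ the two orders are $m^{-2}$ and $m^{-3/2}$, while $m$ hinges of order two cannot do better than $m^{-4/3}$.
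\end{abstract}

\section{Introduction}
We study how stable the obstruction found by Lu \cite{lu} is. We first recall that obstruction and what is known about approximation on all of $\R^n$.

Throughout, $n\ge2$, functions are measurable, $\|\cdot\|$ is the norm of $L^\infty(\R^n)$, and $\dist$ is the distance in this norm. We write $C_0(\R^n)$ for the continuous functions vanishing at infinity, and $[m]=\{1,\dots,m\}$.

\subsection{GHHs and Periodic Functions}
A $k$-order hinge is, up to sign, a maximum of $k+1$ affine functions, and a $k$-HH is a linear combination of such hinges. Wang and Sun \cite{ws} proved that every continuous piecewise linear (CPWL) function on $\R^n$, with finitely many pieces, is an $n$-HH. Lu showed that order $n-2$ is not enough, and order $n-1$ was later excluded as well \cite{hbds,kmps}. Lu's argument passes from hinges to two larger classes.

\begin{defn}[Periodic and low-dimensional sums]
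A function $g$ on $\R^n$ is periodic if $g(x+v)=g(x)$ for some $v\ne0$ and all $x$. It is low-dimensional if $g(x+tv)=g(x)$ for some $v\neq0$, all $x$ and all $t\in\R$. We denote by $\Per_m$ the sums of $m$ periodic functions and by $\Low_m\subset\Per_m$ the sums of $m$ low-dimensional functions. Each summand has its own, arbitrary, vector $v$.
\end{defn}

\begin{lem}[Lemma 2.2 in \cite{lu}, with a proof due to F.~Petrov]\label{lem:lu}
An integrable function in $\Per_m$ is zero almost everywhere.
\end{lem}

Lu applies this to the pyramid $\max\{0,1-\max_i|x_i|\}$.

\subsection{Approximation over the Whole Domain}
By Lemma \ref{lem:lu}, one-hidden-layer networks give no nontrivial approximation in $L^1(\R^n)$; see also \cite{wq}. The uniform norm behaves differently.

\begin{thm}[van Nuland \cite{vn}]
Every $f\in C_0(\R^n)$ is a uniform limit on $\R^n$ of one-hidden-layer ReLU networks.
\end{thm}

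Thus $\dist(f,\Per_m)$ and $\dist(f,\Low_m)$ tend to zero, and our question is how fast. The differencing argument behind Lemma \ref{lem:lu} gives only the lower bound $2^{-m}\|f\|$. The closest rates we know concern Sobolev classes on a ball \cite{gssv} and networks with two hidden layers in $L^p(\R^n)$ \cite{nwng}. Neither applies here.

The answer involves the number
\begin{equation}
\kappa(m,n)=2\sum_{j=0}^{n-1}\binom{m-1}{j}\sim\frac{2\,m^{n-1}}{(n-1)!},
\end{equation}
which is the Schl\"afli--Cover count of the regions cut out by $m$ generic hyperplanes through the origin \cite{cover}. In Section \ref{sec:main} we prove that $\dist(f,\Per_m)=(1+O(1/m))\|f\|/\kappa(m,n)$ for every $f\in C_0(\R^n)$, whatever its shape or smoothness. In Section \ref{sec:low} we find the order $m^{-n/2}$ for $\Low_m$. Section \ref{sec:ghh} returns to hinges and networks.

\section{Main Result}\label{sec:main}
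Write $\tau_vg(x)=g(x+v)$. If the summands of $g\in\Per_m$ have periods $v_1,\dots,v_m$, then
\begin{equation}\label{eq:diff}
\prod_{j=1}^m(I-\tau_{a_jv_j})\,g=0\qquad\text{for all }a_1,\dots,a_m\in\Z .
\end{equation}
This product has $2^m$ terms. Our key lemma says that, after averaging over the steps, all but at most $\kappa(m,n)$ of the terms nearly cancel in pairs. The pairing is the one in Whitney's broken circuit theorem \cite{whitney}. The resulting measure has zero line sums in $m$ directions, so it is a ``ghost'' in the sense of discrete tomography \cite{ht}.

For $S\subset[m]$ put $V_S=\spn\{v_s:s\in S\}$. We write $\|\mu\|_1$ for the total variation of a measure.

\begin{lem}\label{lem:key}
Let $v_1,\dots,v_m\in\R^n$ be nonzero and let $\epsilon>0$. There are finite nonempty sets $F_1,\dots,F_m\subset\R$ such that, with $\nu_j$ the uniform probability measure on $\{tv_j:t\in F_j\}$, the measure $\mu=(\delta_0-\nu_1)*\cdots*(\delta_0-\nu_m)$ satisfies
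\[
|\mu(\{0\})-1|\le\epsilon,\qquad \|\mu\|_1\le\kappa(m,n)+\epsilon .
\]
\end{lem}

\begin{proof}
For each $j$ and each $T\subset\{j+1,\dots,m\}$ with $v_j\in V_T$, fix an expansion $v_j=\sum_{s\in T}\theta_sv_s$. Let $\Theta$ be the finite set of all coefficients used, and let $\eta=\epsilon/(m2^m)$. Choose $F_1,F_2,\dots$ in this order so that $|F_s|\ge1/\eta$ and
\[
|(F_s+\theta t)\,\triangle\,F_s|\le\eta|F_s|\qquad(\theta\in\Theta,\ t\in F_1\cup\dots\cup F_{s-1}).
\]
This is possible: $1$ and the numbers $\theta t$ generate a group isomorphic to some $\Z^r$, and a large cube in this group will do.

Let $\nu_S$ be the convolution of the $\nu_s$, $s\in S$, so that $\mu=\sum_S(-1)^{|S|}\nu_S$. For $S\ne\emptyset$ every atom of $\nu_S$ has mass at most $\eta$. This gives the first claim.

Let $j$ and $T$ be as above, and let $t\in F_j$. Translating $\nu_T$ by $tv_j$ amounts to translating each factor $\nu_s$ by $\theta_stv_s$, which changes that factor by at most $\eta$ in total variation. Averaging over $t$, we get
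\begin{equation}\label{eq:absorb}
\|\nu_j*\nu_T-\nu_T\|_1\le m\eta .
\end{equation}

Call $j\in[m]$ redundant for $S$ if $v_j\in\spn\{v_s:s\in S,\ s>j\}$; here $j$ may or may not lie in $S$. If $S$ has a redundant index, let $j$ be the largest one and pair $S$ with $S\triangle\{j\}$. This is an involution, since the change does not affect which indices $i\ge j$ are redundant. By \eqref{eq:absorb}, each pair contributes at most $m\eta$ to $\|\mu\|_1$.

If $S$ has no redundant index, then the vectors $v_s$, $s\in S\setminus\{1\}$, are independent and their span misses $v_1$. Hence $|S\setminus\{1\}|\le n-1$. There are at most $\kappa(m,n)$ such sets, and each contributes at most $1$.
\end{proof}

This yields a stable form of Lemma \ref{lem:lu}, which is the case $f=g$ of the next statement.

\begin{lem}\label{lem:lower}
If $f\in L^1(\R^n)$ or $f\in C_0(\R^n)$, and $g\in\Per_m$, then $\|f\|\le\kappa(m,n)\|f-g\|$.
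\end{lem}

\begin{proof}
Assume $\|f-g\|<\infty$. Let $\rho$ be a smooth compactly supported probability density. Then $f_\rho=f*\rho$ lies in $C_0(\R^n)$, and $g_\rho=g*\rho$ is uniformly continuous and satisfies \eqref{eq:diff}. Also $\|f_\rho-g_\rho\|\le\|f-g\|$.

Apply Lemma \ref{lem:key} to the periods of the summands of $g$. By Dirichlet's simultaneous approximation theorem, there is a sequence of integers $q\to\infty$ along which the distance from $qt$ to $\Z$ tends to $0$ for every $t\in\bigcup_jF_j$. Fix $x$. By \eqref{eq:diff} and uniform continuity, $\prod_j(I-\tau_{qt_jv_j})g_\rho(x)\to0$ for all $t_j\in F_j$. Averaging over the $t_j$ gives the first of the limits
\[
\sum_y\mu(\{y\})\,g_\rho(x+qy)\to0,\qquad
\sum_y\mu(\{y\})\,f_\rho(x+qy)\to\mu(\{0\})f_\rho(x).
\]
The second holds because $f_\rho$ vanishes at infinity. Subtracting,
\[
(1-\epsilon)|f_\rho(x)|\le(\kappa(m,n)+\epsilon)\|f-g\| .
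\]
Let $\epsilon\to0$, and then let $\rho$ run through an approximate identity.
\end{proof}

To match this bound we first approximate the indicator function of a point. For $S\subset[m]$ with $|S|\le n-1$, let
\[
U_S=\Big\{\sum_{s\in S}t_sv_s:\ t_s\ne0\text{ for all }s\in S\Big\},\qquad U_\emptyset=\{0\}.
\]
For $m>n\ge3$ these sets overlap even when the vectors are generic. The next lemma limits the overlaps that can be seen from any one point.

\begin{lem}\label{lem:generic}
There are $v_1,\dots,v_m\in\Z^n$, any $n$ or fewer of them linearly independent, with the following property. For every $x\in\R^n$ there is $B\subset[m]$ with $|B|\le2n^2$ such that, for all $S,T\subset[m]$ of size at most $n-1$:
\begin{enumerate}
\item[(a)] if $x\in U_S$, then $S\subset B$;
\item[(b)] if $S\ne T$, $l\notin S\cup T$ and $x+tv_l\in U_S\cap U_T$ for some $t\ne0$, then $S\cup T\cup\{l\}\subset B$.
\end{enumerate}
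\end{lem}

\begin{proof}
First take real vectors whose $mn$ coordinates are algebraically independent over $\mathbb{Q}$. Any $n$ or fewer of them are linearly independent. Fix $x$, and let $\K_J$ be the field generated by the coordinates of $x$ and of the $v_j$, $j\in J$. Let $B$ consist of the indices $a$ that have a \emph{witness}, meaning a set $J\not\ni a$ with $|J|<2n$ such that $\K_{J\cup\{a\}}$ has transcendence degree at most $n-1$ over $\K_J$.

Suppose $|B|>2n^2$. Then we can choose $a_1,\dots,a_{n+1}\in B$ with witnesses $J_i$ so that $a_i\notin J_{i'}\cup\{a_{i'}\}$ for $i'<i$. Adjoin to $\mathbb{Q}$ the coordinates of $x$, and then those of the vectors indexed by $J_1,a_1,J_2,a_2,\dots$ in this order. Each $v_{a_i}$ is new when its turn comes, and raises the transcendence degree by at most $n-1$. If $M$ distinct vectors occur, the total degree is at most $n+nM-(n+1)<nM$. This is a contradiction, so $|B|\le2n^2$.

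To check (a) and (b), note that a vector in an $r$-dimensional subspace defined over a field generates an extension of transcendence degree at most $r$. If $x\in U_S$ and $a\in S$, then $v_a\in\R x+V_{S\setminus\{a\}}$, so $S\setminus\{a\}$ is a witness. This proves (a).

In (b), put $y=x+tv_l$ and $W=V_S\cap V_T$. We have $\dim W\le n-2$, since otherwise a hyperplane would contain $n$ of the vectors. As $v_l\in\R x+W$, the set $S\cup T$ is a witness for $l$. For $a\in S$ we claim that $J=(S\cup T\cup\{l\})\setminus\{a\}$ is a witness; the case $a\in T$ is symmetric.
\begin{itemize}
\item If $a\notin T$, then $y$ is the only point of $x+\R v_l$ in $V_T$, so its coordinates lie in $\K_J$. Now use $v_a\in\R y+V_{S\setminus\{a\}}$.
\item If $a\in T$, then $V_S=\R y+V_{S\setminus\{a\}}$ and $V_T=\R y+V_{T\setminus\{a\}}$ are defined over $\K_J(t)$, and hence so is $W$. Since $v_a\in W$, the degree over $\K_J$ is at most $1+(n-2)$.
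\end{itemize}

Apart from integrality, the assertion of the lemma is a first-order statement about the coordinates of $v_1,\dots,v_m$. By the Tarski--Seidenberg theorem, its truth depends only on the signs of finitely many nonzero polynomials with rational coefficients. None of these vanishes at our vectors, so the assertion also holds at nearby rational vectors. It is invariant under a common scaling, so we may clear denominators.
\end{proof}

\begin{lem}\label{lem:point}
For the vectors of Lemma \ref{lem:generic} there are functions $G_1,\dots,G_m$, with $G_i$ constant on lines parallel to $v_i$, such that at every point of $\R^n$
\[
\Big|\one_{\{0\}}-\sum_iG_i\Big|\le\frac{1+C_n/m}{\kappa(m,n)} .
\]
Here $C_n$ depends only on $n$, and it can be replaced by $0$ if $n=2$ or $m\le n$.
\end{lem}

\begin{proof}
Let $\mathcal G$ be the vector space of all sums $\sum_iG_i$ with $G_i$ constant on lines parallel to $v_i$. It contains the constants and all $\one_{V_T}$ with $T\ne\emptyset$. For $|S|\le n-1$, inclusion--exclusion gives
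\[
\one_{U_S}=\sum_{T\subset S}(-1)^{|S|-|T|}\one_{V_T}\equiv(-1)^{|S|}\one_{\{0\}}\pmod{\mathcal G}.
\]
Let $\mathcal S$ be the family of subsets of $[m]$ of size $n-1,n-3,n-5,\dots$. By Pascal's rule, $|\mathcal S|=\kappa(m,n)/2$. So the function $N=\sum_{S\in\mathcal S}\one_{U_S}$ satisfies
\begin{equation}\label{eq:cong}
2N-1\equiv(-1)^{n-1}\kappa(m,n)\,\one_{\{0\}}\pmod{\mathcal G}.
\end{equation}
If $n=2$ or $m\le n$, the sets $U_S$ are disjoint. Then $|2N-1|=1$ and we are done.

In general we remove the excess $h=\max\{N-1,0\}$. Let $\Gamma(y)$ be the union of the sets $S\in\mathcal S$ with $y\in U_S$, and define
\[
H_l(x)=\sum_{y\in x+\R v_l,\ \ l\notin \Gamma(y)}h(y),\qquad H=\frac1m\sum_{l=1}^mH_l .
\]
A line parallel to $v_l$ meets each $U_S$ with $l\notin S$ at most once. So the sums are finite, and $H\in\mathcal G$.

Fix $x$ and its set $B$. By (a), $\Gamma(x)\subset B$ and $h(x)\le2^{|B|}$. Suppose a point $y\ne x$ contributes to $H_l(x)$. Then $y\in U_S$ for at least two sets $S\in\mathcal S$, and no such set contains $l$. By (b), $l\in B$ and all these sets lie in $B$. Hence the points $y\ne x$ contribute at most $2^{|B|}$ in total.

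It follows that $H_l(x)=h(x)$ for $l\notin B$, and $|H_l(x)-h(x)|\le2^{|B|}$ for $l\in B$. Since $N-h$ takes only the values $0$ and $1$,
\[
|2N-1-2H|\le1+2|H-h|\le1+4n^24^{n^2}/m .
\]
The function $2N-1-2H$ also satisfies \eqref{eq:cong}. Dividing it by $(-1)^{n-1}\kappa(m,n)$ finishes the proof.
\end{proof}

The main theorem follows by placing copies of $f$ on a sparse lattice.

\begin{thm}\label{thm:main}
For every $f\in C_0(\R^n)$ and every $m\ge1$,
\begin{equation}
\frac{\|f\|}{\kappa(m,n)}\le\dist(f,\Per_m)\le\Big(1+\frac{C_n}{m}\Big)\frac{\|f\|}{\kappa(m,n)} .
\end{equation}
The first inequality is an equality if $n=2$ or $m\le n$, where the distance is $\|f\|/(2m)$ and $2^{-m}\|f\|$ respectively. The same holds if the summands are required to be continuous.
\end{thm}

\begin{proof}
The lower bound is Lemma \ref{lem:lower}. For the upper bound we may assume, by density, that $f$ has compact support. Take $L$ so large that the functions $f(\cdot-Lz)$, $z\in\Z^n$, have disjoint supports. With $G_i$ from Lemma \ref{lem:point}, put
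\[
g_i(x)=\sum_{z\in\Z^n}G_i(z)f(x-Lz).
\]
Then $g_i$ is continuous and has period $Lv_i$. Moreover
\[
f(x)-\sum_ig_i(x)=\sum_{z\in\Z^n}\Big(\one_{\{0\}}(z)-\sum_iG_i(z)\Big)f(x-Lz),
\]
and at most one term on the right is nonzero at each $x$.
\end{proof}

\section{Sums of Low-dimensional Functions}\label{sec:low}
Lemma \ref{lem:lu} makes no distinction between periodic and low-dimensional summands. The rate of approximation does, as soon as $n\ge3$.

In this section functions may be complex-valued, which is harmless because we can take real parts at the end. We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, and $\lesssim$ for inequality up to a constant. Put $\Low_0=\{0\}$ and
\[
[f]=\sup_{m\ge0}\,(m+1)^{n/2}\dist(f,\Low_m).
\]
We first find one function for which this quantity is finite. The construction multiplies quadrature errors, as in blending interpolation \cite{gordon}. It uses Singer's theorem \cite{singer}: for a prime $q$ and $N=q^2+q+1$, there is a set of $q+1$ residues modulo $N$ among whose differences every nonzero residue occurs exactly once.

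\begin{lem}\label{lem:kernel}
There is a nonzero function $K$ with $\hat K\in C_c^\infty(\R^n)$ and $[K]<\infty$.
\end{lem}

\begin{proof}
Fix nonzero functions $w,\psi$ on $\R$ with $w,\hat\psi\in C_c^\infty((0,1))$, and let $\omega$ be the measure $w(u)\,du$. On $\R^2$ and $\R^3$ define
\[
K_2(x)=\int\psi(x_1u+x_2)\,d\omega(u),\qquad
K_3(x)=\iint\psi(x_1u_1+x_2u_2+x_3)\,d\omega(u_1)\,d\omega(u_2).
\]
Their Fourier transforms are $\xi_2^{-1}\hat\psi(\xi_2)w(\xi_1/\xi_2)$ and $\xi_3^{-2}\hat\psi(\xi_3)w(\xi_1/\xi_3)w(\xi_2/\xi_3)$. Both are nonzero, smooth and compactly supported.

For $N\ge1$ let $P_N(\lambda)=\sum_{b\in\Z\setminus\{0\}}(1+|\lambda-bN|)^{-2}$. Then
\begin{equation}\label{eq:comb}
P_N\lesssim1,\qquad\int_0^1P_N(sy)\,ds\lesssim\frac1N\quad\text{for all }y\in\R .
\end{equation}
Indeed, for $|y|\le N/2$ the integrand is $O(N^{-2})$. For $|y|>N/2$, use that $P_N$ has integral at most $2$ on every interval of length $N$.

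For nonempty $D\subset\{0,\dots,N-1\}$ let $\omega_{D,N}=|D|^{-1}\sum_{d\in D}w(d/N)\delta_{d/N}$. Poisson summation gives
\[
\hat\omega_{D,N}(\lambda)=\sum_{a\in\Z}c_a\hat w(\lambda-a),\qquad c_a=\frac1{|D|}\sum_{d\in D}e^{-2\pi iad/N}.
\]
Let $q$ be prime. Let $\alpha_0$ be this measure for $N=q$ and the full set of residues; then $c_a=0$ unless $q$ divides $a$. Let $\beta_0$ be this measure for $N=q^2+q+1$ and a Singer set; then $|c_a|=\sqrt q/(q+1)$ unless $N$ divides $a$. In both cases $c_0=1$. So $\alpha=\omega-\alpha_0$ and $\beta=\omega-\beta_0$ satisfy
\[
|\hat\alpha|\lesssim P_q,\qquad|\hat\beta|\lesssim q^{-1/2}+P_{q^2+q+1}.
\]
Define $E_2$ and $E_3$ by the formulas for $K_2$ and $K_3$, with $\alpha$ in place of $\omega$ and $\alpha\otimes\beta$ in place of $\omega\otimes\omega$. Fourier inversion for $\psi$ and \eqref{eq:comb} give
\begin{align*}
|E_2(x)|&\lesssim\int_0^1P_q(sx_1)\,ds\lesssim q^{-1},\\
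|E_3(x)|&\lesssim\int_0^1P_q(sx_1)\big(q^{-1/2}+P_{q^2+q+1}(sx_2)\big)\,ds\lesssim q^{-3/2}.
\end{align*}

Clearly $K_2-E_2\in\Low_q$. Next, $\omega\otimes\omega-\alpha\otimes\beta=\alpha_0\otimes\omega+\alpha\otimes\beta_0$. An atom $u$ of $\alpha_0$ contributes to $K_3-E_3$ a function of $(x_1u+x_3,\,x_2)$, and an atom $u$ of $\beta_0$ contributes a function of $(x_1,\,x_2u+x_3)$. Hence $K_3-E_3\in\Low_{2q+1}$.

Split the coordinates of $\R^n$ into blocks of sizes $n_j\in\{2,3\}$. Let $K$ and $E$ be the tensor products of the $K_{n_j}$ and of the $E_{n_j}$. Then $\|E\|\lesssim q^{-n/2}$. A low-dimensional function of one block stays low-dimensional when multiplied by a function of the other blocks. Replacing the factors one at a time therefore shows that $K-E\in\Low_{n(2q+1)}$. By Bertrand's postulate, $[K]<\infty$.
\end{proof}

On the whole domain, $[f]$ is unchanged by invertible affine substitutions. This lets us pass from $K$ to other functions, even ones with corners.

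\begin{lem}\label{lem:transfer}
If $f$ has compact support and is $C^\infty$ or CPWL, then $[f]<\infty$.
\end{lem}

\begin{proof}
Let $p=2/(n+2)$. We first show that, for finite or countable sums,
\begin{equation}\label{eq:sub}
\Big[\sum_jf_j\Big]^p\le\sum_j[f_j]^p .
\end{equation}
Discard zero terms and suppose the right side is $A<\infty$. The series converges uniformly, since $\|f_j\|\le[f_j]$. Given $m$, put $a_j=[f_j]^p/A$ and $m_j=\lceil(m+1)a_j\rceil-1$. Then $\sum_jm_j\le m$, and
\[
\sum_j\dist(f_j,\Low_{m_j})\le\sum_j[f_j]\big((m+1)a_j\big)^{-n/2}=(m+1)^{-n/2}A^{1/p}.
\]
This proves \eqref{eq:sub}.

\emph{Smooth functions.} Fix an integer $r>n/p$ and an open ball $\Omega$ on whose closure $\hat K\ne0$. Suppose $\hat f\in C_c^\infty(\Omega)$. Expand $\hat f/\hat K$, extended by zero, in a Fourier series on a cube of side $L$ containing the support of $\hat K$. This gives
\[
f=\sum_{z\in\Z^n}c_zK(\cdot-z/L),\qquad|c_z|\lesssim(1+|z|)^{-r}\|\hat f\|_{C^r}.
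\]
By \eqref{eq:sub}, $[f]\lesssim\|\hat f\|_{C^r}$. Finitely many invertible linear images of $\Omega$ cover the annulus $\{1/2\le|\xi|\le2\}$. By a partition of unity, the same bound holds whenever $\hat f$ is smooth and supported in this annulus.

Choose a smooth $\eta$ supported in the annulus with $\sum_{j\in\Z}\eta(2^{-j}\xi)=1$ for $\xi\ne0$. Let $f$ be smooth and supported in a fixed compact set. Write $f=\sum_jf_j$, where $\hat f_j(\xi)=\eta(2^{-j}\xi)\hat f(\xi)$. The Fourier transform of $f_j(2^{-j}\cdot)$ is $2^{jn}\eta(\xi)\hat f(2^j\xi)$. Its $C^r$ norm is $\lesssim2^{-|j|}\|f\|_{C^M}$, where $M=r+n+1$. So $[f]\lesssim\|f\|_{C^M}$ by \eqref{eq:sub}.

\emph{CPWL functions.} We prove the following claim by induction on $d=0,\dots,n$, writing $x=(y,z)\in\R^d\times\R^{n-d}$. If $h$ is CPWL on $\R^d$ and $Q\subset\R^n$ is compact, then
\[
[\chi(y,z)h(y)]\le C_{h,Q}\|\chi\|_{C^M}\quad\text{for all smooth $\chi$ supported in $Q$.}
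\]
The case $d=0$ was just proved. The case $d=n$, with $h=f$ and $\chi=1$ on the support of $f$, gives the lemma.

Let $d\ge1$. Near any point $y_0$ we have $h(y)=h(y_0)+h_0(y-y_0)$, where $h_0$ is CPWL and positively homogeneous of degree one. By a finite partition of unity and translations, we may assume that $h$ itself is positively homogeneous. Taking $\eta$ as above, now on $\R^d$, we have
\[
\chi(y,z)h(y)=\sum_{j\ge j_0}2^{-j}u_j(2^jy,z),\qquad u_j(y,z)=\chi(2^{-j}y,z)\,\eta(y)\,h(y),
\]
where $j_0$ depends only on $Q$. The factors $\chi(2^{-j}y,z)\eta(y)$ are supported in one compact set and have $C^M$ norm $\lesssim\|\chi\|_{C^M}$.

At a point $y_0\ne0$, homogeneity of $h$ gives $h_0(y+ty_0)=h_0(y)+th(y_0)$. So near $y_0$, the function $h$ is an affine function plus a CPWL function of $d-1$ linear coordinates. A fixed finite partition of unity on the support of $\eta$, with the cases $0$ and $d-1$ of the claim, now gives $[u_j]\lesssim\|\chi\|_{C^M}$ uniformly in $j$. The claim follows from \eqref{eq:sub}.
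\end{proof}

For the matching lower bound we adapt the Fourier support argument of Eldan and Shamir \cite{es}.

\begin{thm}\label{thm:low}
Let $f\ne0$ have compact support and be $C^\infty$ or CPWL. There are constants $c_f,C_f>0$ such that, for all $m\ge1$,
\begin{equation}
c_f\,m^{-n/2}\le\dist(f,\Low_m)\le C_f\,m^{-n/2}.
\end{equation}
\end{thm}

\begin{proof}
The upper bound is Lemma \ref{lem:transfer}. For the lower bound, let $g\in\Low_m$ be bounded, with invariant directions $v_1,\dots,v_m$. Now \eqref{eq:diff} holds for all real $a_j$. So $\prod_j(1-e^{2\pi ia_j\xi\cdot v_j})\,\hat g=0$ for all real $a_j$, and the distribution $\hat g$ is supported in $Z=\bigcup_jv_j^\perp$.

Fix a ball $Q$ and $c>0$ with $|\hat f|\ge2c$ on $Q$. Fix a Schwartz function $\phi$ with $\phi(0)=1$ and $\hat\phi$ supported in the unit ball, and put $\phi_R=\phi(\cdot/R)$. Since $\phi_Rf\to f$ in $L^1$, we have $|\widehat{\phi_Rf}|\ge c$ on $Q$ for large $R$. On the other hand, $\widehat{\phi_Rg}$ vanishes outside the $1/R$-neighbourhood of $Z$, which meets $Q$ in a set of measure $O(m/R)$.

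Take $R=Am$, with $A$ large depending only on $f$. Then $|\widehat{\phi_Rf}-\widehat{\phi_Rg}|\ge c$ on at least half of $Q$. By Plancherel's theorem,
\[
c\,(|Q|/2)^{1/2}\le\|\phi_R(f-g)\|_{L^2}\le(Am)^{n/2}\|\phi\|_{L^2}\|f-g\| .\qedhere
\]
\end{proof}

\section{Implications for GHHs and ANNs}\label{sec:ghh}
Theorem \ref{thm:main} gives explicit error bounds that do not depend on the input dimension or on the size of the weights.

\begin{cor}\label{cor:nn}
Let $f\in C_0(\R^n)$. If $g$ is a $k$-HH with $m$ hinges and $1\le k<n$, then $\|f-g\|\ge\|f\|/\kappa(m+1,k+1)$. If $g$ is a one-hidden-layer network with $m$ units and any continuous activation, then $\|f-g\|\ge\|f\|/(2m)$.
\end{cor}

\begin{proof}
Restrict to a $(k+1)$-dimensional affine subspace through a point where $|f|$ is largest. A $k$-order hinge is an affine function plus a function of $k$ linear forms. So the restriction of $g$ lies in $\Per_{m+1}$, and Theorem \ref{thm:main} applies. For a network, restrict to a plane and absorb the output bias into one summand.
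\end{proof}

The constant $2m$ cannot be improved for $n=2$. Take pairwise non-parallel $w_i$ and let $g(x)=\sum_{i=1}^m\max\{0,1-|w_i^\top x|\}-\frac12$. Then $|g|\le\frac12$ outside a large disc. Choose a continuous $u$ with $|u|\le\frac12$, $u(0)=-\frac12$ and $u=g$ outside that disc. Then $f=g-u$ has compact support, $f(0)=m$ and $\|f-g\|=\frac12$.

For $k=2$, Corollary \ref{cor:nn} gives the order $m^{-2}$. We can do better because a hinge has few creases. We use the Szemer\'edi--Trotter theorem \cite{st}: $a$ points and $b$ lines in the real projective plane have $O((ab)^{2/3}+a+b)$ incidences.

\begin{thm}\label{thm:st}
There is an absolute constant $c>0$ such that, for $n\ge3$, every $f\in C_0(\R^n)$ and every $2$-HH $g$ with $m$ hinges satisfy
\begin{equation}
\|f-g\|\ge c\,m^{-4/3}\|f\| .
\end{equation}
\end{thm}

\begin{proof}
By restriction we may assume $n=3$. Let $\epsilon=\|f-g\|<\infty$. For a $2$-HH $h$, a point $x$ and $u\ne0$, the function $t\mapsto\frac12(h(x+tu)+h(x-tu))$ is affine for large $t$. Let $A_uh(x)$ be its constant term. The operator $A_u$ is linear and depends only on the line $\R u$. Since $f$ vanishes at infinity, $|A_ug|\le\epsilon$ everywhere.

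Consider one hinge $h=\max\{\ell_0,\ell_1,\ell_2\}$, where $\ell_j$ has gradient $w_j$. Then
\[
A_uh=\tfrac12\max_{j\in J_+}\ell_j+\tfrac12\max_{j\in J_-}\ell_j,
\]
where $J_+$ and $J_-$ are the sets of indices maximizing and minimizing $w_j^\top u$. Call the planes $(w_i-w_j)^\perp$ with $w_i\ne w_j$ the creases of $h$. If $u$ lies in no crease, then $A_uh$ is affine. If $h$ is not itself affine, there are two cases.
\begin{enumerate}
\item[(i)] The $w_j$ are collinear. There is one crease $L$, and $A_uh=h$ for $u\in L$.
\item[(ii)] The $w_j$ are not collinear. There are three creases, meeting in a line that we call the axis. For $u$ on the axis, $A_uh=h$. For $u$ in the crease $L=(w_i-w_j)^\perp$ but off the axis, $A_uh$ is $r_L=\frac12\max\{\ell_i,\ell_j\}$ plus an affine function.
\end{enumerate}

Let $X$ be the set of axes and $Y$ the set of creases of the hinges of $g$, so that $|X|\le m$ and $|Y|\le3m$. Choose a nonzero vector $u_p$ on each $p\in X$. For $L\in Y$, let $d_L$ be the number of axes in $L$, and choose a nonzero $u_L\in L$ lying in no other plane of $Y$. Define
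\[
\mathcal D=I-\sum_{p\in X}A_{u_p}+\sum_{L\in Y}(d_L-1)A_{u_L}.
\]
We compute $\mathcal Dh$ modulo affine functions. In case (i) it is $h-d_Lh+(d_L-1)h=0$. In case (ii), with sums over the three creases of $h$, it is
\[
h-\Big(h+\sum_L(d_L-1)r_L\Big)+\sum_L(d_L-1)r_L=0 .
\]
So $\mathcal Dg$ is affine. It is also bounded, so it equals a constant $b$.

It follows that $|f-b|\le M\epsilon$ everywhere, where $M=1+|X|+\sum_{L\in Y}|d_L-1|$. Letting $x\to\infty$ gives $|b|\le M\epsilon$, and so $\|f\|\le2M\epsilon$. Finally, $X$ and $Y$ are sets of points and lines in the projective plane, with $\sum_Ld_L$ incidences. Hence $M=O(m^{4/3})$.
\end{proof}

In $\R^3$ our results separate the three kinds of summand in Lu's argument. For the pyramid $\max\{0,1-\max_i|x_i|\}$, the best uniform error with $m$ terms is as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
summands & periodic & low-dimensional & $2$-order hinges\\ \hline
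error & $(1+o(1))\,m^{-2}$ & $\Theta(m^{-3/2})$ & $\Omega(m^{-4/3})$
\end{tabular}
\end{center}

\section{Conclusion}
The lemma behind Lu's lower bound is stable, with a loss that is polynomial in the number of summands. We found the optimal constant exactly in the plane and asymptotically in every dimension. For low-dimensional summands we found the exact order $m^{-n/2}$.

For hinges we proved only lower bounds, and we do not know whether the exponent $4/3$ in Theorem \ref{thm:st} is sharp. We also do not know whether, for $n\ge3$, the lower bound in Theorem \ref{thm:main} is an equality for all large $m$.

\end{document}
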